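# Approximating and Learning Smooth Functionals with ReLU Networks: An Exact Criterion for Polynomial Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when smooth functionals of infinitely many basis scores can be approximated by ReLU networks, and estimated from noisy data, at a polynomial rate. The $d$-th score is bounded by $s_d$, and derivatives of order $k$ are bounded by $B_kw_{d_1}\cdots w_{d_k}$. Here $(w_ds_d)$ is any non-increasing summable sequence and $(B_k)$ is any log-convex sequence, so finitely smooth, Gevrey, quasi-analytic and analytic classes are all covered. We prove that polynomial uniform approximation rates and polynomial distribution-free regression rates are each equivalent to positivity of one index,
$$
\kappa=\liminf_{T\to\infty}\frac{\sup_k\log(T^k/B_k)}{\sum_d\log(1+w_ds_dT)} .
$$
A second necessary and sufficient condition settles regression with independent uniform scores. Under rapid coordinate decay, including $w_ds_d\asymp\exp(-cd^\rho)$, the optimal approximation and regression exponents are exactly $2\kappa$ and $2\kappa/(2\kappa+1)$. Thus $\kappa$ takes the place of the classical ratio of smoothness to dimension. Under polynomial decay we find the minimax exponent, for arbitrary designs, throughout the subcritical range.

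## 1 Introduction

Neural networks are a standard tool for regression on functional inputs [26], but their guarantees under ordinary smoothness assumptions are very slow. For targets with finitely many derivatives, worst-case approximation errors decay more slowly than any power of the network size [18, 21]. The same is true of minimax risks as functions of the sample size [1, 20].

Let $X=\sum_d\xi_d\nu_d$ be the basis expansion of the input, with $|\xi_d|\le s_d$, and let $w_d$ measure the sensitivity of the target along $\nu_d$. Jiao [14] identified $w_ds_d$ as the quantity that governs ReLU approximation. For $m$ times differentiable targets and $w_ds_d\asymp\exp(-cd^\rho)$, that paper obtains nearly matching bounds, which are still sub-polynomial. It leaves open the statistical rates and the restrictions under which they become polynomial. The survey [5] raises the same question for operator learning.

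Several sufficient conditions are known. Holomorphy with $\ell^p$-summable weights, $p<1$, gives polynomial rates for sparse polynomials [7], ReLU networks [27] and regression [25]. Hoang, Wang and Zech [13] recently determined the minimax exponent for holomorphic maps with polynomial decay and independent uniform scores. Gevrey regularity with a summability condition has been used for quasi-Monte Carlo integration [6]. Jiao and McKeague [15] obtain polynomial rates from decay conditions on an anchored tensor expansion. Their derivative-based example requires bounds on mixed derivatives of unbounded total order with a common constant.

These results do not locate the boundary between slow and polynomial rates. We keep the model of [14], with its unrestricted interactions, and allow the constant in the derivative bound to depend on the order in an arbitrary log-convex way. Our results are as follows.

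- Polynomial approximation and polynomial distribution-free estimation are each equivalent to $\kappa>0$ (Theorem 1). No regular variation, moderate growth or $\ell^p$ condition is assumed.
- Independent uniform scores have their own exact criterion, which is strictly weaker (Theorem 2).
- Under rapid decay, $\kappa$ determines both optimal exponents (Theorem 3).
- Under polynomial decay, the exponent of [13] holds for scalar targets under every design and well beyond holomorphy (Theorem 4).

The proofs use several classical ideas: analytic continuation by truncated re-expansion [3, 12], weak regularity [9], random selection of features [23, 24], grouping of coordinates into block sums [22], and random polynomials [16]. They are joined by a local expansion whose coefficient bounds do not depend on $(B_k)$, up to a constant, and which remains accurate whenever $\kappa>0$.

Section 2 fixes the setting. Section 3 gives the construction and the main theorems, Section 4 contains examples, and Section 5 concludes. All proofs are in the appendix.

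## 2 Preliminaries

### 2.1 Basis Representation and Target Class

Let $\{\nu_d\}$ be an orthonormal basis of a separable Hilbert space. Suppose that the scores $\xi_d=\langle X,\nu_d\rangle$ satisfy $|\xi_d|\le s_d$, where $\sum_ds_d^2<\infty$. We study functionals with
$$
|\mathcal D^kf(X)[\nu_{d_1},\dots,\nu_{d_k}]|\le B_k\,w_{d_1}\cdots w_{d_k},\qquad k\ge0 .
$$
Weights of this form are called product and order dependent in [17].

**Assumption 1.** The sequence $a_d=w_ds_d$ is positive, non-increasing and summable. We write $H(D)=\sum_{d>D}a_d$.

**Assumption 2.** $B_0=1$ and $B_k=\mu_1\cdots\mu_k$, where $0<\mu_1\le\mu_2\le\dots\le\infty$ and $\mu_1<\infty$.

Up to normalization, the class of [14] has $B_k=1$ for $k\le m$ and $B_k=\infty$ for $k>m$.

We use the coordinates $x_d=w_d\xi_d$, which range over $\Omega=\prod_d[-a_d,a_d]$ with the product topology. Let $\Omega_D=\prod_{d\le D}[-a_d,a_d]$ and $f^{(D)}(x)=f(x_1,\dots,x_D,0,\dots)$. The target class $\mathcal C$ consists of the continuous $f:\Omega\to\mathbb R$ such that, for every $D$ and every $\alpha\in\mathbb N_0^D$ with $B_{|\alpha|}<\infty$, the derivative $\partial^\alpha f^{(D)}$ is continuous and
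$$
\|\partial^\alpha f^{(D)}\|_{L^\infty(\Omega_D)}\le B_{|\alpha|}.
$$
Continuity and the mean value theorem give
$$
\|f-f^{(D)}\|_\infty\le B_1H(D).\tag{2.1}
$$

### 2.2 Network Class and Regression Model

Let $\mathcal F(W,M,D)$ be the class of ReLU networks with inputs $x_1,\dots,x_D$, width $W$, depth $M$ and arbitrary real weights. For a width–depth budget $\mathcal A\ge1$, put
$$
\mathcal E(\mathcal A,D)=\min_{WM\le\mathcal A}\ \sup_{f\in\mathcal C}\ \inf_{\phi\in\mathcal F(W,M,D)}\|f-\phi\|_\infty,
\qquad \mathcal E(\mathcal A)=\inf_D\mathcal E(\mathcal A,D).
$$
In $\mathcal E(\mathcal A)$, the first layer may use any $W$ finite linear combinations of scores, as a functional input layer does.

In the regression model we observe $n$ independent copies of $(x,Y)$. Here $x\sim P$, and $Y-f(x)$ is standard normal and independent of $x$. The distribution-free minimax risk is
$$
\mathcal R_n=\inf_{\hat f}\ \sup_P\ \sup_{f\in\mathcal C}\ \mathbb E\|\hat f-f\|_{L^2(P)}^2,
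$$
where $P$ ranges over all laws on $\Omega$ and estimators may be randomized. We write $\mathcal R_n^{\rm u}\le\mathcal R_n$ for the minimax risk when the variables $u_d=x_d/a_d$ are independent and uniform on $[-1,1]$.

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $(a_d)$, $(B_k)$ and fixed exponents. They never depend on $f,D,T,n$ or $\mathcal A$.

## 3 Error Analysis

### 3.1 Coordinatewise decay and derivative growth

We compare smoothness and dimension at a common frequency $T>0$. Smoothness is measured by the associated function of $(B_k)$, familiar from the theory of Denjoy–Carleman classes:
$$
\omega(T)=\sup_{k\ge0}\log\frac{T^k}{B_k}=\sum_{k\ge1}\log_+\frac T{\mu_k}\in[0,\infty],
\qquad B_k=\sup_{T>0}T^ke^{-\omega(T)} .\tag{3.1}
$$
A member of $\mathcal C$ can oscillate at frequency $T$ with amplitude $e^{-\omega(T)}$. With $k_T=\#\{j:\mu_j<T\}$, we have
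$$
B_j\le T^j\quad(j\le k_T),\qquad B_{k_T}=T^{k_T}e^{-\omega(T)}\quad\text{if }k_T<\infty.\tag{3.2}
$$

To measure dimension, put $b_d=a_dT$ and
$$
\Lambda_p(T)=\sum_d\log(1+b_d^p),\qquad \Delta_p(T)=\sum_d\frac{b_d^p}{1+b_d^p}.
$$
When $\sum_da_d^p<\infty$, both functions are continuous and increase to infinity, and
$$
T\Lambda_p'(T)=p\Delta_p(T),\qquad \Delta_p\le\Lambda_p,\qquad \Delta_p\le\sum_d\min(1,b_d)^p\le2\Delta_p .\tag{3.3}
$$
We write $\Lambda=\Lambda_1$ and $\Delta=\Delta_1$, and often omit the argument $T$.

**Definition 1.** The *effective smoothness* of $\mathcal C$ is
$$
\kappa=\liminf_{T\to\infty}\frac{\omega(T)}{\Lambda(T)}\in[0,\infty].
$$

For functions of $D$ variables with $m$ derivatives, the same formula gives $\kappa=m/D$.

### 3.2 Approximation and estimation framework

Fix $T$ and $D$. The construction has three steps.

**Step 1 (partition).** Let $h_d=a_d/\lceil b_d\rceil$ and $r=\sum_{d\le D}h_d$. Then $Th_d\le\min(1,b_d)$ and $Tr\le2\Delta$. Let $D_0\le2\Delta$ be the number of $d\le D$ with $b_d>1$.

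The grid $Z$ consists of the $z\in\Omega_D$ with $z_d\in h_d\mathbb Z$ for $d\le D_0$ and $z_d=0$ for $d>D_0$. Define
$$
v_{z,d}=\frac{x_d-z_d}{h_d},\qquad \psi_z=\prod_{d\le D_0}(1-|v_{z,d}|)_+,\qquad
\varphi_{z,\alpha}=\psi_zv_z^\alpha,\qquad \eta_\alpha=\prod_{d\le D}\frac{(Th_d)^{\alpha_d}}{\alpha_d!}.
$$
The $\psi_z$ sum to one on $\Omega_D$, and $v_z\in[-1,1]^D$ wherever $\psi_z\ne0$. Moreover,
$$
|Z|\le e^{\Lambda+3\Delta},\quad \sum_\alpha\eta_\alpha^p\le e^{C_p\Delta_p},\quad
\sum_{|\alpha|=j}\eta_\alpha=\frac{(Tr)^j}{j!},\quad \sum_{|\alpha|\ge k}\eta_\alpha\le e^{6\Delta-k}.\tag{3.4}
$$

**Step 2 (local expansion).** We call $Q=\sum_{z,\alpha}c_{z,\alpha}\varphi_{z,\alpha}$ a $(C_1,\varepsilon)$*-expansion* of $f$ if
$$
|c_{z,\alpha}|\le C_1\eta_\alpha\qquad\text{and}\qquad\|f^{(D)}-Q\|_\infty\le\varepsilon .
$$

**Proposition 1.**

(i) Every $f\in\mathcal C$ has a $(1,e^{2\Delta-\omega})$-expansion.

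(ii) If $\kappa>0$, then for all large $T$ every $f\in\mathcal C$ has a $(C,Ce^{-c\Lambda})$-expansion.

Part (i) comes from Taylor's formula and says nothing when $\omega\le2\Delta$, which can happen for small positive $\kappa$. In part (ii) we continue the Taylor polynomial along each ray from $z$ in a bounded number of steps. This only multiplies its homogeneous parts by numbers in $[0,1]$, so the coefficient bounds are preserved.

**Step 3 (compression).** The number of terms in $Q$ depends on $D$, which may be enormous. For uniform approximation, we replace each homogeneous part by a short sum of products of linear forms, with length independent of $D$.

For estimation, choose $D$ with $B_1H(D)\le1/n$. Retain each pair $(z,\alpha)$ with $|\alpha|<6\Delta+\log n$ independently, with probability
$$
q_\alpha=\min(1,\sqrt n\,\eta_\alpha).
$$
Implement the retained $\varphi_{z,\alpha}$ by ReLU subnetworks, fit the output weights by least squares, and clip the result to $[-1,1]$. The resulting network $\hat f_T$ requires no non-convex optimization.

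**Proposition 2.** Let $0<p\le1$ and $n\ge2$. If every $f\in\mathcal C$ has a $(C_1,\varepsilon)$-expansion, then
$$
\sup_{P,f}\mathbb E\|\hat f_T-f\|^2_{L^2(P)}\le C\bigl(\varepsilon^2+n^{p/2-1}e^{\Lambda+C_p\Delta_p}\log n\bigr),
$$
where $C$ depends only on $C_1$, and $C_p$ only on $p$.

The same quantities appear in the lower bounds.

**Proposition 3.** Let $T$ be large and $\omega(T)<\infty$.

(i) There is an integer $N$ with $\log N\ge\max\{c\Lambda,\ \Lambda-C\Delta\}$ such that
$$
\mathcal E(\mathcal A)\ge e^{-\omega}\quad\text{for }\mathcal A\le\frac{c\sqrt N}{\log N},
\qquad \mathcal R_n\ge \frac{e^{-2\omega}}8\quad\text{for }n\le\frac N{64}.
$$

(ii) The integer $N'=\prod_{d:\,b_d\ge\pi}2\lfloor b_d/\pi\rfloor$ satisfies $\log N'\ge\Lambda-C\Delta$, and
$$
\mathcal R_n^{\rm u}\ge\frac{c\,e^{-2\omega}}{(\log N')^2}\quad\text{for }n\le\frac{N'e^{2\omega}}{64}.
$$

We can now state the main result.

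**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

(a) $\kappa>0$, that is, $\sum_d\log(1+w_ds_dT)=O(\omega(T))$ as $T\to\infty$.

(b) $\mathcal E(\mathcal A)\lesssim\mathcal A^{-\gamma}$ for some $\gamma>0$.

(c) $\mathcal R_n\lesssim n^{-\gamma}$ for some $\gamma>0$.

When they hold, the network $\hat f_T$ attains a polynomial rate for a suitable $T=T_n$. Moreover, for some $\gamma>0$ and all $\mathcal A$ and $D$,
$$
H(D)\lesssim\mathcal E(\mathcal A,D)\lesssim\mathcal A^{-\gamma}+H(D).\tag{3.5}
$$

Suppose that the input dimension is also charged, so that $D$ must be polynomial in $\mathcal A$. By Theorem 1, a polynomial approximation rate then holds if and only if $\kappa>0$ and $H(D)$ decays polynomially.

With independent scores, the contributions of weak coordinates partly cancel. The next theorem gives the exact effect of this cancellation.

**Theorem 2.** Under Assumptions 1 and 2, $\mathcal R_n^{\rm u}\lesssim n^{-\gamma}$ for some $\gamma>0$ if and only if, for some $p\in[1,2)$,
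$$
\sum_d\log\{1+(w_ds_dT)^p\}=O(\omega(T))\qquad(T\to\infty).
$$

### 3.3 Error Analysis under Generalized Exponential Decay

For rapidly decaying weights, the value of $\kappa$ determines the rates.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $a_{2d}/a_d\to0$. Then
$$
\liminf_{\mathcal A\to\infty}\frac{\log\{1/\mathcal E(\mathcal A)\}}{\log\mathcal A}=2\kappa,
\qquad
\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\frac{2\kappa}{2\kappa+1},
$$
where the last fraction is $1$ if $\kappa=\infty$. The second identity also holds for $\mathcal R_n^{\rm u}$. If $\omega/\Lambda$ converges, the lower limits are limits.

Substituting $\kappa=m/D$ gives the finite-dimensional exponents of Lu et al. [19] and Stone [28]. For the decay profile of [14], the index is explicit.

**Corollary 1.** Let $a_d\asymp\exp(-c_0d^\rho)$ with $c_0,\rho>0$, and put $\sigma=\limsup_k k^{-(\rho+1)}\log B_k\in[0,\infty]$. Then Theorem 3 applies with
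$$
\kappa=\Bigl\{\frac{c_0}{(\rho+1)\sigma}\Bigr\}^{1/\rho}.
$$
In particular, polynomial rates hold if and only if $\log B_k\le Ck^{\rho+1}$ for all $k$.

The derivatives may therefore grow much faster than in any Gevrey class. If $\log B_k=o(k^{\rho+1})$, the risk is $n^{-1+o(1)}$.

### 3.4 Error Analysis under Polynomial Decay

Polynomial decay is the usual assumption in functional linear regression [11].

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and $a_d\asymp d^{-\beta}$ with $\beta>1$. Each of $\mathcal E(\mathcal A)$, $\mathcal R_n$ and $\mathcal R_n^{\rm u}$ decays polynomially if and only if $B_k^{1/k}=O(k^\beta)$. If $B_k^{1/k}=o(k^\beta)$, then both $\mathcal R_n$ and $\mathcal R_n^{\rm u}$ equal
$$
n^{-\frac{2\beta-1}{2\beta}+o(1)} .
$$

The lower bound for this exponent uses only linear functionals. Below the threshold, nonlinearity and dependence among the scores thus cost nothing in the exponent. For holomorphic targets, this exponent was obtained under the uniform design in [13, 25]. For general designs, the bound of [25] has the smaller exponent $(2\beta-2)/(2\beta-1)$; see [5, Theorem 1].

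## 4 Examples

**Example 1 (finite smoothness).** If $B_{m+1}=\infty$, then $\omega(T)=O(\log T)$, while $\Lambda(T)/\log T\to\infty$. Hence $\kappa=0$ for every decay profile, in agreement with [1, 14].

**Example 2 (analytic functionals).** If $B_k=k!R^k$, then $\omega(T)\asymp T$. Dominated convergence gives $\Lambda(T)=o(T)$, so $\kappa=\infty$. Polynomial approximation and regression rates hold for every summable $(a_d)$, however slowly its tail decays.

**Example 3 (the criteria differ).** Let $a_d=1/\{d\log^2(d+1)\}$ and $\mu_k=k\log^\lambda(k+1)$ with $\lambda\ge0$. Comparison with integrals gives
$$
\omega\asymp \frac T{\log^\lambda T},\qquad \Lambda\asymp \frac T{\log T},\qquad \Lambda_p\asymp \frac T{\log^2T}\quad(p>1).
$$
Thus $\mathcal E(\mathcal A)$ and $\mathcal R_n$ decay polynomially exactly when $\lambda\le1$, and $\mathcal R_n^{\rm u}$ does so exactly when $\lambda\le2$. Since $H(D)\asymp1/\log D$, networks that read only polynomially many scores never attain a polynomial uniform rate.

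## 5 Conclusion

For the classes considered here, polynomial rates hold exactly when the smoothness $\omega(T)$ is at least a fixed fraction of the dimension cost $\Lambda(T)$ at all high frequencies. This answers the question of [14] for restrictions expressed through derivative growth. The optimal exponents are determined under rapid decay and under subcritical polynomial decay. We do not determine them in the remaining cases, such as $a_d\asymp d^{-\beta}$ with $B_k^{1/k}\asymp k^\beta$. Unbounded scores and unknown weights $a_d$ are also not treated.

## Appendix

Lemmas 1–5 are collected at the end.

### Proof of (3.4)

Each $d\le D_0$ contributes $2\lceil b_d\rceil+1\le3(1+b_d)$ nodes, and $3^{D_0}\le e^{3\Delta}$. This proves the first bound.

Since $Th_d\le1$, we have $\sum_\alpha\eta_\alpha^p\le\prod_d\{1+(Th_d)^p\sum_{i\ge1}(i!)^{-p}\}$. The second bound now follows from (3.3).

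The identity is the multinomial theorem. It gives $\sum_\alpha e^{|\alpha|}\eta_\alpha=e^{eTr}\le e^{6\Delta}$, which implies the last bound. ∎

### Proof of Proposition 1

For $x$ with $\psi_z(x)\ne0$, let $g(t)=f^{(D)}(z+t(x-z))$ on $[0,1]$. Whenever $B_j<\infty$,
$$
\|g^{(j)}\|_\infty\le B_jr^j,\qquad
\frac{g^{(j)}(0)}{j!}=\sum_{|\alpha|=j}\frac{\partial^\alpha f^{(D)}(z)\,h^\alpha}{\alpha!}\,v_z^\alpha .\tag{A.1}
$$
The $\psi_z$ form a partition of unity, so it suffices to approximate $g(1)$.

(i) Use the Taylor terms of degree less than $k=k_T$. By (3.2), their coefficients are bounded by $\eta_\alpha$. If $k<\infty$, the remainder is at most
$$
B_kr^k/k!=e^{-\omega}(Tr)^k/k!\le e^{2\Delta-\omega}.
$$
If $k=\infty$, the remainder of order $j$ is at most $(Tr)^j/j!\to0$, so the expansion is exact.

(ii) Choose $K\ge1$ with $\Lambda\le K\omega$ for large $T$. If $\omega\ge4\Delta$, part (i) gives error at most $e^{-\Lambda/(2K)}$.

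Otherwise $\Lambda\le4K\Delta$. For large $T$, the integer $k=\lfloor\Delta/K\rfloor$ then satisfies
$$
k\ge\Delta/(2K)\ge\Lambda/(8K^2).
$$
Apply Lemma 1 with $p=1$ and use $(j/e)^j\le j!$. For $j\le k$ this gives
$$
B_j\le C_1T^j,\qquad B_jr^j\le C_1\,j!\,(Tr/k)^j\le C_1\,j!\,(4K)^j .
$$
Apply Lemma 2 to $g/C_1$ with $R=4K$. Its multipliers $\lambda_j\in[0,1]$ do not depend on $x$. Set $c_{z,\alpha}=\lambda_{|\alpha|}\partial^\alpha f^{(D)}(z)h^\alpha/\alpha!$ for $|\alpha|<k$, and $c_{z,\alpha}=0$ otherwise. Then $|c_{z,\alpha}|\le C_1\eta_\alpha$, and by (A.1) the error is at most $Ce^{-ck}\le Ce^{-c\Lambda/(8K^2)}$. ∎

### Proof of Proposition 2

By (3.4), deleting the terms with $|\alpha|\ge6\Delta+\log n$ changes $Q$ by at most $C_1/n$.

Clipping each $v_{z,d}$ to $[-1,1]$ does not change $\varphi_{z,\alpha}$. Lemma 5(a) therefore gives networks $\tilde\varphi_{z,\alpha}$, bounded by one, within $(n|Z|e^{2\Delta})^{-1}$ of the remaining $\varphi_{z,\alpha}$. By (2.1), the finite sum $\tilde Q=\sum c_{z,\alpha}\tilde\varphi_{z,\alpha}$ satisfies $\|f-\tilde Q\|_\infty\le\varepsilon+C/n$.

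Let $I$ be the random set of retained pairs. Since $q_\alpha\le(\sqrt n\,\eta_\alpha)^p$ and $\Delta\le2\Delta_p$, the bounds (3.4) give, after enlarging $C_p$,
$$
\mathbb E|I|\le n^{p/2}e^{\Lambda+C_p\Delta_p}.
$$
The function $\tilde Q_I=\sum_{(z,\alpha)\in I}c_{z,\alpha}\tilde\varphi_{z,\alpha}/q_\alpha$ lies in the fitted space and has mean $\tilde Q$. At every point its variance is at most
$$
\sum_{(z,\alpha):\,q_\alpha<1}\frac{C_1^2\eta_\alpha^2}{q_\alpha}\le\frac{C_1^2\,\mathbb E|I|}{n}.
$$
The same bound holds for $\mathbb E\|\tilde Q_I-\tilde Q\|^2_{L^2(P)}$, for every $P$.

The regression function of $Y$ on $(x_1,\dots,x_D)$ is bounded by one and lies within $2/n$ of $f$. The conditional variance is at most two. Apply Lemma 5(d) conditionally on $I$, and then average over $I$. ∎

### Proof of Proposition 3

(i) Form consecutive blocks of indices $I_1,\dots,I_J$ for as long as possible, closing a block as soon as $\beta_j=\sum_{d\in I_j}b_d\ge\pi$. The unused $b_d$ have sum at most $\pi$. Put
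$$
N_j=\lfloor\beta_j/\pi\rfloor+1\ge\max(2,\beta_j/\pi),\qquad N=\prod_jN_j,
$$
so that $J\le\log_2N$.

Since $(b_d)$ is non-increasing, each block is a singleton or has $\beta_j<2\pi$. In both cases $\sum_{d\in I_j}\log(1+b_d)\le10\log N_j$. Hence $\Lambda\le10\log N+\pi$. Every $d$ with $b_d\ge\pi$ forms a singleton, so also
$$
\log N\ge\sum_d\log_+(b_d/\pi)\ge\Lambda-C\Delta .\tag{A.2}
$$

Let $y_j(x)=T\sum_{d\in I_j}x_d$, and let
$$
\Gamma=\prod_{j\le J}\{-\beta_j+2\pi i:0\le i<N_j\}\subset\prod_{j\le J}[-\beta_j,\beta_j].
$$
Each $y\in\Gamma$ equals $y(x)$ at the point with $x_d=a_dy_j/\beta_j$ for $d\in I_j$ and all other coordinates zero. These points form a set $S\subset\Omega$ of size $N$ in a $J$-dimensional subspace.

The kernel $F(t)=\{\sin(t/2)/(t/2)\}^2$ is nonnegative and of exponential type one. It satisfies $F(0)=1$ and $\sum_{i\in\mathbb Z}F(t-2\pi i)=1$. For any signs $(\epsilon_{y'})$, the function
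$$
G(y)=\sum_{y'\in\Gamma}\epsilon_{y'}\prod_{j\le J}F(y_j-y_j')
$$
therefore interpolates the signs and is bounded by one on $\mathbb R^J$. Bernstein's inequality, applied in each variable, bounds all its partial derivatives by one. The blocks are disjoint, so $f=e^{-\omega}G(y(\cdot))$ satisfies
$$
|\partial^\alpha f|\le e^{-\omega}T^{|\alpha|}\le B_{|\alpha|}.
$$
Thus every function $S\to\{\pm e^{-\omega}\}$ extends to a member of $\mathcal C$. Lemma 4, with $P$ uniform on $S$ and $\theta=e^{-\omega}$, gives the bound on $\mathcal R_n$.

If $\mathcal E(\mathcal A)<e^{-\omega}$, then some $\mathcal F(W,M,D)$ with $WM\le\mathcal A$ shatters $S$. On a $J$-dimensional subspace, these networks have $O(JW^2M)$ parameters, whatever the value of $D$. Lemma 5(c) gives $N\le CJ\mathcal A^2\log(2J\mathcal A)$. This is impossible for $\mathcal A\le c\sqrt N/\log N$ with $c$ small.

(ii) The bound on $\log N'$ follows from the second inequality in (A.2), since $2\lfloor t\rfloor\ge t$ for $t\ge1$.

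Now let $J$ be the number of $d$ with $b_d\ge\pi$, and let $L_d=\lfloor b_d/\pi\rfloor$. Let $e_1,\dots,e_{N'}$ be the tensor products, over $d\le J$, of the functions
$$
L_d^{-1/2}\cos(\pi lu_d),\quad L_d^{-1/2}\sin(\pi lu_d),\qquad 1\le l\le L_d .
$$
Under the uniform design they are orthogonal with equal norms. Also $\sum_ie_i^2\equiv1$.

Let $G=\sum_i\epsilon_ie_i$ with independent random signs. Bernstein's inequality gives $\|\partial_{u_d}G\|_\infty\le\pi L_d\|G\|_\infty$. Hence $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a regular grid with $8JL_d$ points in direction $d$. This grid has $(4J)^JN'$ points, and $J\le\log_2N'$. By Hoeffding's inequality, $\|G\|_\infty\le C\log N'$ for at least half of the sign vectors.

For these signs, $e^{-\omega}G/(C\log N')$ belongs to $\mathcal C$, by Bernstein's inequality and $\pi L_d/a_d\le T$. Apply Lemma 4 with $\theta=e^{-\omega}/(C\log N')$. ∎

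### Proof of Theorem 1

**Necessity of (a).** If $\kappa=0$, there is a sequence $T\to\infty$ along which $\omega=o(\log N)$, with $N$ as in Proposition 3(i). Taking $\mathcal A=N^{1/3}$ and $n=\lfloor N/64\rfloor$ gives $\mathcal E(\mathcal A)\ge\mathcal A^{-o(1)}$ and $\mathcal R_n\ge n^{-o(1)}$. So (b) and (c) both fail.

**(a) implies (c).** Propositions 1(ii) and 2, with $p=1$, bound the risk of $\hat f_T$ by a multiple of
$$
e^{-2c\Lambda}+n^{-1/2}e^{C\Lambda}\log n .
$$
Choose $T$ with $e^{C\Lambda}=n^{1/4}$.

**(a) implies (b) and (3.5).** Take the expansion of Proposition 1(ii), with coefficient bound $C_1\eta_\alpha$. By (3.4), deleting the degrees $j\ge7\Lambda$ costs at most $C_1e^{-\Lambda}$.

Put $\vartheta_d=h_d/r$. For each $z$ and each $1\le j<7\Lambda$,
$$
\sum_{|\alpha|=j}c_{z,\alpha}v^\alpha
=C_1\frac{(Tr)^j}{j!}\sum_{d_1,\dots,d_j\le D}G(d_1,\dots,d_j)\prod_{l=1}^j\vartheta_{d_l}v_{d_l}.
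$$
Here $G=c_{z,\alpha}/(C_1\eta_\alpha)\in[-1,1]$ on the tuples with multiplicities $\alpha$.

Apply Lemma 3 with $\delta=e^{-3\Lambda}$ to each such form. After summing over $j$ and weighting by $\psi_z$, the added error is at most $C_1\delta e^{Tr}\le C_1e^{-\Lambda}$.

We obtain a sum of at most $|Z|(7\Lambda+1)\delta^{-2}=e^{O(\Lambda)}$ products, with coefficients bounded by $C_1e^{2\Lambda}$. Each product has $O(\Lambda)$ factors. A factor is either a hat function from $\psi_z$ or an affine function bounded by one where $\psi_z\ne0$. Clipping the affine factors to $[-1,1]$ leaves the product unchanged. Each factor is then computed exactly by at most three ReLU units, for any $D$.

Implement the products in parallel by Lemma 5(a), to accuracy $e^{-C'\Lambda}$ with $C'$ large. The resulting network has $WM\le e^{C\Lambda}$ and lies within $Ce^{-c\Lambda}$ of $f^{(D)}$. For large $\mathcal A$, choose $T$ with $e^{C\Lambda}=\mathcal A$ and use (2.1). For bounded $\mathcal A$, use the zero network. This proves the upper bound in (3.5), and letting $D\to\infty$ gives (b).

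For the lower bound, let $c_*=\min\{B_1,1/H(0)\}$. The function $c_*\sum_dx_d$ belongs to $\mathcal C$ and varies by $2c_*H(D)$ when $x_1,\dots,x_D$ are fixed. ∎

### Proof of Theorem 2

**Sufficiency.** Suppose that $\Lambda_p\le K\omega$ for large $T$, with $K\ge1$ and $1\le p<2$. Choose $D$ with $B_1H(D)\le1/n$. Divide $\Omega_D$ into $\prod_{d\le D}\lceil b_d\rceil\le e^{\Lambda_p}$ congruent boxes with half-sides $h_d$.

On one box, rescale $f^{(D)}$ to a function $g$ on $[-1,1]^D$. Let $\hat g_\zeta$ be its coefficients in the Legendre basis, orthonormal for the uniform probability measure.

We use the standard weighted estimate for these coefficients (compare [2]). The $\alpha$-th derivatives of the basis polynomials are orthogonal for the weight $\prod_d(1-v_d^2)^{\alpha_d}$, with squared norms $(\zeta+\alpha)!/(\zeta-\alpha)!$. Integration by parts and Bessel's inequality give
$$
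\sum_{\zeta\ge\alpha}\frac{(\zeta+\alpha)!}{(\zeta-\alpha)!}\,\hat g_\zeta^2\le B_{|\alpha|}^2h^{2\alpha}.\tag{A.3}
$$
In particular, $|\hat g_\zeta|\le B_{|\zeta|}h^\zeta/\zeta!$.

Divide (A.3) by $\alpha!$ and sum over $|\alpha|=j$. Using $\sum_{|\alpha|=j}\binom\zeta\alpha=\binom{|\zeta|}j$ and $\sum_d(Th_d)^2\le2\Delta_p$, we obtain
$$
\sum_{|\zeta|\ge k}\hat g_\zeta^2\le\frac{B_j^2}{T^{2j}}\,(2\Delta_p)^j\,\frac{(k-j)!}{k!},\qquad j\le k.\tag{A.4}
$$

If $\omega\ge2\Delta_p$, take $j=k=k_T$. By (3.2), the right side is at most $e^{2\Delta_p-2\omega}\le e^{-\Lambda_p/K}$. When $k_T=\infty$ there is no tail to bound.

If $\omega<2\Delta_p$, take $k=\lfloor p\Delta_p/K\rfloor\ge\Delta_p/(2K)$ and $j=\lfloor k/(16K)\rfloor$. Then $j\gtrsim\Lambda_p$. Since $p<2$, Lemma 1 gives $B_j^2\le C_1^2T^{2j}(j/k)^j$. Also $k!/(k-j)!\ge(k/2)^j$. So (A.4) is at most $C_1^2(8Kj/k)^j\le C_1^22^{-j}$.

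In both cases the tail is at most $Ce^{-c\Lambda_p}$, and $|\hat g_\zeta|\le C\eta_\zeta$ for $|\zeta|<k$.

On each box, keep the indices with $\eta_\zeta\ge n^{-1/2}$. By (3.4), there are at most $n^{p/2}e^{C\Lambda_p}$ of them, and the other indices satisfy $\sum\eta_\zeta^2\le n^{p/2-1}e^{C\Lambda_p}$. Lemma 5(d), applied to the resulting space of piecewise polynomials, gives
$$
\mathcal R_n^{\rm u}\lesssim e^{-c\Lambda_p}+n^{p/2-1}e^{C\Lambda_p}\log n .
$$
Choose $T$ so that $\Lambda_p$ is a small multiple of $\log n$.

**Necessity.** Suppose that $\mathcal R_n^{\rm u}\lesssim n^{-\gamma}$. We need only consider large $T$ with $\omega<\infty$.

Proposition 3(ii) with $n=\lfloor N'/64\rfloor$ gives $\log N'\lesssim\omega$. For $b\ge\pi$ and $q\le2$ we have $1+b^q\le(2\lfloor b/\pi\rfloor)^6$. Hence
$$
\sum_{d:\,b_d\ge\pi}\log(1+b_d^q)\lesssim\omega.\tag{A.5}
$$

Fix $p\in(1,2)$ with $2/p-1\le\gamma/2$, and put $k=\lceil\omega\rceil$, which tends to infinity with $T$. We claim that there is an $m_0$ such that, for all large $T$,
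$$
b_{km}<m^{-1/p}\qquad\text{for every integer }m\ge m_0.\tag{A.6}
$$

Suppose instead that $b_{km}\ge\tau:=m^{-1/p}$. Split the first $km$ indices into groups $I_1,\dots,I_k$ of size $m$. With independent random signs, let
$$
G(u)=\tau^k\sum_{d_1\in I_1,\dots,d_k\in I_k}\epsilon_{d_1,\dots,d_k}\,u_{d_1}\cdots u_{d_k}.
$$
Every derivative of $G$ is affine in each variable, so its modulus is largest at a vertex of the cube. At a vertex, a nonzero $\tau^{-|\alpha|}\partial_u^\alpha G$ is a Rademacher sum of variance $(m\tau^2)^{k-|\alpha|}\le1$. There are at most $4^{km}$ pairs of a vertex and a nonzero derivative. By Hoeffding's inequality, at least half of the sign vectors satisfy
$$
\|\partial_u^\alpha G\|_\infty\le3\sqrt{km}\,\tau^{|\alpha|}\quad\text{for all }\alpha .
$$
For these signs, $e^{-\omega}G/(3\sqrt{km})\in\mathcal C$, because $\tau/a_d\le T$ for $d\le km$.

Lemma 4 applies with $N=m^k$ and
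$$
\theta^2=\frac{e^{-2\omega}(m\tau^2/3)^k}{9km}\ge\frac{(3e^2)^{-k}N^{-\gamma/2}}{9km}\ge N^{-3\gamma/4}.
$$
The last inequality holds once $k\ge8/\gamma$ and $m^{\gamma/8}\ge27e^2$. Taking $n=\lfloor N/64\rfloor$ gives $N^{-3\gamma/4}\lesssim N^{-\gamma}$, which is false for large $m$. This proves (A.6).

For $q\in(p,2)$, monotonicity and (A.6) yield
$$
\sum_{d:\,b_d<\pi}b_d^q\le km_0\pi^q+k\sum_{m\ge m_0}m^{-q/p}\lesssim\omega .
$$
Together with (A.5), this gives $\Lambda_q=O(\omega)$. ∎

### Proof of Theorem 3

We first show that
$$
\Delta_p=o(\Lambda)\qquad\text{for every }p>0.\tag{A.7}
$$
Let $\ell=\#\{d:b_d\ge1\}$, which tends to infinity. For large $T$ we have $(a_{2d}/a_d)^p\le1/4$ for all $d>\ell$. Summing over dyadic blocks gives $\Delta_p\le3\ell+2$. On the other hand, $\Lambda\ge\lfloor\ell/2\rfloor\log(a_{\lfloor\ell/2\rfloor}/a_\ell)$, and the logarithm tends to infinity. This proves (A.7).

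**Lower bounds.** Suppose that $\kappa<\infty$, and take $T\to\infty$ along a sequence with $\omega/\Lambda\to\kappa$. By (A.7), both $\log N$ and $\log N'$ are at least $(1-o(1))\Lambda$. For fixed $\epsilon\in(0,1)$, Proposition 3 gives
$$
\mathcal E(e^{(1-\epsilon)\Lambda/2})\ge e^{-(\kappa+o(1))\Lambda},\qquad
\mathcal R_n^{\rm u}\ge e^{-(2\kappa+o(1))\Lambda}\quad\text{for }n\le e^{(2\kappa+1-\epsilon)\Lambda}.
$$
Here we also used $\log N'\le\Lambda$. Letting $\epsilon\to0$ shows that the exponents are at most the stated values. If $\omega/\Lambda$ converges, these estimates hold for all large $T$ and so also bound the upper limits. If $\kappa=\infty$, the constant functions give $\mathcal R_n^{\rm u}\gtrsim1/n$.

For the upper bounds we may assume $\kappa>0$. Fix $0<\kappa'<\kappa$ and put $\delta=e^{-\kappa'\Lambda}$. By Proposition 1(i) and (A.7), every $f\in\mathcal C$ has a $(1,\delta)$-expansion for large $T$.

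**Regression upper bound.** Choose $T$ with $(2\kappa'+1)\Lambda=\log n$. Proposition 2 and (A.7) give
$$
\mathcal R_n\le n^{p/2-2\kappa'/(2\kappa'+1)+o(1)}.
$$
Let $p\downarrow0$ and $\kappa'\uparrow\kappa$.

**Approximation upper bound.** Choose $D$ with $B_1H(D)\le\delta$, and keep only the $\alpha$ with $\eta_\alpha\ge\delta^2$. By (3.4) and (A.7):

- the deleted terms contribute at most $\delta\sum_\alpha\eta_\alpha^{1/2}\le\delta e^{o(\Lambda)}$;
- the number of retained $\alpha$ is at most $\delta^{-2p}e^{C_p\Delta_p}$ for every $p>0$, and hence is $e^{o(\Lambda)}$;
- each retained $\alpha$ has $|\alpha|=O(\Lambda)$.

Divide $Z$ into $2^{D_0}=e^{o(\Lambda)}$ classes according to the parities $i_d\in\{0,1\}$ of $z_d/h_d$, $d\le D_0$. Fix one class and one retained $\alpha$. Put $t_d=x_d/h_d$. For $d\le D_0$, let $\chi_d=\operatorname{dist}(t_d,2\mathbb Z+i_d+1)$, and let $[t_d]$ be the nearest point of $2\mathbb Z+i_d$.

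The sum of $c_{z,\alpha}\varphi_{z,\alpha}/\eta_\alpha$ over the class vanishes if some $\chi_d=0$. Otherwise only the node $z(x)$ with $z_d=h_d[t_d]$ for $d\le D_0$ contributes, and the sum equals
$$
\frac{c_{z(x),\alpha}}{\eta_\alpha}\prod_{d\le D_0}\chi_d\,(t_d-[t_d])^{\alpha_d}\prod_{d>D_0}t_d^{\alpha_d}.\tag{A.8}
$$
This is a product of $O(\Lambda)$ factors in $[-1,1]$.

We have $|t_d|\le\lceil b_d\rceil\le e^\Lambda$. So $O(\Lambda)$ successive foldings compute $\chi_d$ exactly. A binary search with $O(\Lambda)$ steps, each comparison being a ramp of slope $1/\delta$, computes $[t_d]$ exactly wherever $\chi_d\ge\delta$. Both networks have bounded width.

The position of $z(x)$ in the lexicographic ordering of $Z$ is an affine function of the $[t_d]$. Apply Lemma 5(b) with $L=\lceil e^{(\Lambda+3\Delta)/2}\rceil$ and $s=\lceil\kappa'\rceil$. It returns the first factor of (A.8) to within $2\delta$, using bounded width and depth $e^{\Lambda/2+o(\Lambda)}$.

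Clip all factors to $[-1,1]$ and multiply them to accuracy $\delta$ by Lemma 5(a). If every $\chi_d\ge\delta$, the error is at most $3\delta$. If some $\chi_d<\delta$, the exact sum and the product of the computed factors both have modulus at most $\delta$. The error is then again at most $3\delta$.

Run these networks in parallel over all classes and retained $\alpha$, with output weights $\eta_\alpha$. The result has width $e^{o(\Lambda)}$, depth $e^{\Lambda/2+o(\Lambda)}$ and error at most $\delta e^{o(\Lambda)}$. Therefore $\mathcal E(\mathcal A)\le\mathcal A^{-2\kappa'+o(1)}$. Let $\kappa'\uparrow\kappa$. ∎

### Proof of Corollary 1

Clearly $a_{2d}/a_d\to0$. With $t=\log T$,
$$
\Lambda=\sum_d(t-c_0d^\rho)_++O(t^{1/\rho})\sim\frac\rho{\rho+1}\,c_0^{-1/\rho}\,t^{1+1/\rho}.
$$
For $\sigma'>0$ and $t\ge0$, let
$$
U(t)=\sup_{y\ge0}(yt-\sigma'y^{\rho+1})=\frac\rho{\rho+1}\{(\rho+1)\sigma'\}^{-1/\rho}\,t^{1+1/\rho}.
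$$
Restricting $y$ to the integers lowers this supremum by at most $t$. So if $\log B_k\le\sigma'k^{\rho+1}+C$ for all $k$, then $\omega\ge U(t)-t-C$.

Conversely, if $\omega\ge U(t)-C$ for all $t\ge0$, then (3.1) gives $\log B_k\le\sigma'k^{\rho+1}+C$. Comparing $U$ with $\Lambda$ in these two implications gives the formula for $\kappa$. ∎

### Proof of Theorem 4

For every $p>1/\beta$, comparison with an integral gives $\Lambda_p\asymp\Delta_p\asymp T^{1/\beta}$. The criteria of Theorems 1 and 2 therefore both read $\omega\gtrsim T^{1/\beta}$.

By (3.1), this condition implies $B_k\le C\sup_TT^ke^{-cT^{1/\beta}}\le(C'k^\beta)^k$. Conversely, suppose that $B_k\le(Rk^\beta)^k$ for large $k$. Taking $k=\lfloor\{T/(eR)\}^{1/\beta}\rfloor$ gives $\omega\ge k$. This proves the equivalence.

If $B_k^{1/k}=o(k^\beta)$, then $R$ can be taken arbitrarily small, so $\omega/T^{1/\beta}\to\infty$. Fix $p\in(1/\beta,1)$ and $\epsilon>0$, and let $T^{1/\beta}=\epsilon\log n$. Then $e^{2\Delta-\omega}\le1/n$ for large $n$. Propositions 1(i) and 2 give
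$$
\mathcal R_n\lesssim n^{p/2-1+C\epsilon}\log n,
$$
with $C$ independent of $\epsilon$. Let $\epsilon\downarrow0$ and then $p\downarrow1/\beta$.

For the lower bound, take $g_d=c_*a_Nu_d$ for $d\le N$, with $c_*$ as in the proof of Theorem 1. All signed sums belong to $\mathcal C$, since $a_N\le a_d$ and $Na_N\le H(0)$. Here $\theta^2=c_*^2Na_N^2/3$. Lemma 4 applies with $N=\lceil Cn^{1/(2\beta)}\rceil$ for $C$ large, and gives $\mathcal R_n^{\rm u}\gtrsim n^{-1+1/(2\beta)}$. ∎

### Auxiliary lemmas

**Lemma 1 (derivative growth).** Let $p\ge1$, and suppose that $\Lambda_p\le K\omega$ for all large arguments. There is a constant $C_1$ such that, whenever $k=\lfloor p\Delta_p(T)/K\rfloor\ge1$,
$$
B_j\le C_1T^j\Bigl(\frac j{ek}\Bigr)^{j/p},\qquad 0\le j\le k .
$$

*Proof.* For some $C_1\ge1$, we have $\omega(S)\ge\Lambda_p(S)/K-\log C_1$ for all $S>0$. By (3.1),
$$
B_j\le C_1\sup_{S>0}S^je^{-\Lambda_p(S)/K}.
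$$
For $S\ge T$, the logarithm of the expression under the supremum has derivative $j-p\Delta_p(S)/K\le0$ with respect to $\log S$. So it suffices to consider $S\le T$.

Put $y=(S/T)^p\le1$. Then $\Lambda_p(S)\ge\Delta_p(S)\ge y\Delta_p(T)\ge Kky/p$. The expression is therefore at most $T^j(y^je^{-ky})^{1/p}$, which is largest at $y=j/k$. ∎

**Lemma 2 (continuation by re-expansion).** For each $R\ge1$ there are $c,C>0$ with the following property. For every large $k$ there are $\lambda_0,\dots,\lambda_{k-1}\in[0,1]$ such that
$$
\Bigl|g(1)-\sum_{j<k}\lambda_j\frac{g^{(j)}(0)}{j!}\Bigr|\le Ce^{-ck}
$$
for all $g\in C^k[0,1]$ with $\|g^{(j)}\|_\infty\le R^jj!$ for $0\le j\le k$.

*Proof.* Let $q=\lceil8R\rceil$ and $k\ge2^q$. Put $k_i=\lfloor2^{-i}k\rfloor$ and $y_{i,j}=q^{-j}g^{(j)}(i/q)/j!$ for $0\le i\le q$. For $i<q$ and $j<k_i$, Taylor's formula for $g^{(j)}$ gives
$$
\Bigl|y_{i+1,j}-\sum_{j\le l<k_i}\binom ljy_{i,l}\Bigr|\le\binom{k_i}j\Bigl(\frac Rq\Bigr)^{k_i}\le4^{-k_i}.
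$$
Define $\hat y_{0,j}=y_{0,j}$ and
$$
\hat y_{i+1,j}=\sum_{j\le l<k_i}\binom lj\hat y_{i,l},\qquad j<k_{i+1}.
$$
Since $\sum_{l<k_i}\binom lj\le2^{k_i}$, the errors $E_i=\max_{j<k_i}|y_{i,j}-\hat y_{i,j}|$ satisfy $E_0=0$ and $E_{i+1}\le2^{k_i}E_i+4^{-k_i}$. As $\sum_{l>i}k_l\le k_i$, it follows that
$$
|g(1)-\hat y_{q,0}|\le E_q\le\sum_{i<q}2^{-k_i}\le q\,2^{-k_q}.
$$

The recursion is linear with nonnegative coefficients. Hence $\hat y_{q,0}=\sum_{j<k}\lambda_jg^{(j)}(0)/j!$, with $\lambda_j\ge0$ independent of $g$. For $g(t)=t^j$, the recursion only omits nonnegative terms from exact Taylor expansions. Thus $\lambda_j=\hat y_{q,0}\le g(1)=1$. ∎

**Lemma 3 (weak regularity, after [9]).** Let $\vartheta$ be a probability vector on $\{1,\dots,D\}$, let $G:\{1,\dots,D\}^j\to[-1,1]$, and let $\delta>0$. There are $m\le\delta^{-2}$, numbers $\gamma_i\in[-1,1]$ and vectors $\epsilon^{i,l}\in\{\pm1\}^D$ such that, for all $v\in[-1,1]^D$,
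$$
\Bigl|\sum_{d_1,\dots,d_j}G(d_1,\dots,d_j)\prod_{l=1}^j\vartheta_{d_l}v_{d_l}-\sum_{i=1}^m\gamma_i\prod_{l=1}^j\sum_d\vartheta_d\epsilon_d^{i,l}v_d\Bigr|\le\delta .
$$

*Proof.* Work in $L^2(\vartheta^{\otimes j})$, starting from the residual $G$, whose norm is at most one. Every tensor product of sign vectors has norm one. While one of them has inner product larger than $\delta$ in modulus with the residual, subtract the projection of the residual onto it.

Each step has a coefficient in $[-1,1]$ and lowers the squared norm by more than $\delta^2$. The process therefore stops within $\delta^{-2}$ steps. By multilinearity, the final residual has inner product at most $\delta$ in modulus with $v^{\otimes j}$ for every $v\in[-1,1]^D$. ∎

**Lemma 4 (testing bound).** Let $g_1,\dots,g_N$, $N\ge64$, be orthogonal in $L^2(P)$, each with squared norm $\theta^2/N$. Suppose that $\sum_i\epsilon_ig_i\in\mathcal C$ for at least half of the sign vectors. If $n\theta^2\le N/64$, then the minimax risk under the design $P$ is at least $\theta^2/8$.

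*Proof.* A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. So there are at least $e^{N/8}/2$ admissible vectors at mutual Hamming distance greater than $N/4$.

The corresponding functions have mutual distances in $[\theta,2\theta]$. Their sample laws have Kullback–Leibler divergences at most $2n\theta^2\le N/32$. By Fano's inequality [8], every estimator has error at least $\theta/2$ with probability at least $1/2$ under one of these laws. ∎

**Lemma 5 (quoted results).**

(a) (From [29, Proposition 3], by iteration and clipping.) The product of $J$ numbers in $[-1,1]$ is approximated to within $\delta\in(0,1)$ by a ReLU network with values in $[-1,1]$. Its width and depth are bounded by a fixed polynomial in $J$ and $\log(1/\delta)$.

(b) (From [19, Proposition 4.4], with width parameter one.) Let $L,s\in\mathbb N$ and $y_0,\dots,y_{L^2-1}\in[-1,1]$. Some ReLU network $\phi$ of width $O(s)$ and depth $O(L\log(2L))$ satisfies $|\phi(i)-y_i|\le2L^{-2s}$ for all $i$.

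(c) (From [4].) A ReLU architecture with $S$ parameters and depth $M$ has VC dimension $O(SM\log S)$.

(d) (From [10, Theorem 11.3].) Suppose that the regression function $\bar f$ is bounded by one and the conditional variance by two. Let $\hat f$ be the least-squares fit over a linear space $V$, clipped to $[-1,1]$. Then, for a universal constant $C$,
$$
\mathbb E\|\hat f-\bar f\|^2_{L^2(P)}\le C\,\frac{(1+\log n)\dim V}{n}+8\inf_{g\in V}\|g-\bar f\|^2_{L^2(P)} .
$$
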